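# Admissible discriminant functions for normal populations with known prior probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wakaki and Aoshima used asymptotic expansions to compare rules that classify an observation into one of two $p$-variate normal populations by a weighted difference of sample Mahalanobis distances. We ask which of these rules are admissible for the total risk at fixed sample sizes $N_1,N_2$. For $2\le p\le N_1+N_2-2$ and continuously differentiable coefficients, we find all nonconstant rules of the class that are admissible among affine invariant rules, for arbitrary positive prior probabilities and costs. Every other nonconstant rule of the class can be improved at all positive distances. With equal priors and costs and $N_1\ne N_2$, the Z–rule is inadmissible. The only candidate is then a predictive rule, and it is admissible among invariant rules if and only if $N_1+N_2\ge 2p$.

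*Key words:* Z–rule, total risk, admissibility, predictive discrimination, functional equation.
*AMS subject classifications:* 62H30, 62C15

## 1 Introduction

An observation $x$ is to be assigned to $\Pi_1:N_p(\mu_1,\Sigma)$ or $\Pi_2:N_p(\mu_2,\Sigma)$, where all parameters are unknown. Training samples of sizes $N_1,N_2$ give the means $\bar x_1,\bar x_2$ and the pooled covariance matrix $S$. Put $N=N_1+N_2$, $n=N-2$, $k_i=N_i/(N_i+1)$ and

$$q_i=(x-\bar x_i)'S^{-1}(x-\bar x_i),\qquad D^2=(\bar x_1-\bar x_2)'S^{-1}(\bar x_1-\bar x_2).$$

We assume $2\le p\le n$ throughout. The W–rule chooses $\Pi_1$ when $q_1\le q_2$, and the Z–rule does so when $k_1q_1\le k_2q_2$. Wakaki and Aoshima [12] embedded both among the rules that choose $\Pi_1$ when

$$\{1+\alpha(D^2)\}q_1-\{1-\alpha(D^2)\}q_2\le 2\beta(D^2).\tag{1.1}$$

Let $\mathcal C$ be the class of these rules with arbitrary continuously differentiable $\alpha,\beta$ on $(0,\infty)$. Let $P_i$ be the probability of misclassifying an observation from $\Pi_i$. With prior probabilities $\pi_i$ and costs $c_i$, the total risk is proportional to

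$$R=P_1+cP_2,\qquad c=c_2\pi_2/(c_1\pi_1)\in(0,\infty).$$

For a rule invariant under nonsingular affine transformations, $R$ depends only on the Mahalanobis distance $\Delta$. We call an invariant rule *I-admissible* if no invariant rule, possibly randomized, has risk no larger for all $\Delta$ and smaller for some $\Delta$. Rules that agree almost everywhere are identified.

Das Gupta [4] proved admissibility and minimax properties of the Z–rule, and Kiefer and Schwartz [7] gave Bayes proofs of admissibility for likelihood ratio rules. Kinderman [8] obtained a complete class of invariant rules for known $\Sigma$. In that work the population of $x$ is part of the parameter, so a Bayes proof may use a different prior under each population. For the total risk, one prior must serve for both.

The comparisons of total risks closest to ours are asymptotic. Matsumoto [11] and Yamada, Sakurai and Fujikoshi [13] let $p$ and $N$ grow together. For fixed $p$, Wakaki and Aoshima [12] determined the second-order optimal weight, which for $c=1$ is that of the Z–rule. They found no best cut-off point, because the comparison depends on $\Delta$.

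We therefore ask which members of $\mathcal C$ are I-admissible at the given sample sizes. Theorem 9 answers this for all nonconstant members and every $c$. For $c=1$ and $N_1\ne N_2$, the only possibility is to choose $\Pi_1$ when

$$k_1^{-p/N}(n+k_1q_1)\le k_2^{-p/N}(n+k_2q_2),\tag{1.2}$$

and this rule is I-admissible exactly when $N\ge2p$. It is the predictive rule of Geisser [5] for the prior $|\Sigma|^{-(p+2)/2}d\mu_1d\mu_2d\Sigma$.

Section 2 reduces $\mathcal C$ to a one-parameter family. Section 3 decides admissibility in this family, and Section 4 treats particular rules. Two longer arguments are given in the appendices.

## 2 Reduction of the class of discriminant functions

The letter $C$ denotes positive constants, and $A\asymp B$ means that $A/B$ lies between two such constants. Put

$$r=\frac p2\ge1,\qquad m=\frac{N-p}2\ge1,\qquad \kappa=\frac{k_2}{k_1},\qquad \lambda=\frac{N_1(N_2+1)}{2(N+1)}\Delta^2 .$$

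Let $Y$ be the $p\times N$ matrix of orthonormal contrasts of all $N+1$ observations. Wilks' ratio, computed with $x$ added to the $i$th sample, is

$$w_i=\frac{|nS|}{|YY'|}\Big(1+\frac{k_iq_i}{n}\Big).\tag{2.1}$$

Define $F(y)={}_1F_1(r+m;r;y)$ and $f(\lambda,w)=e^{-\lambda}F(\lambda(1-w))$. The series gives $F<F'\le(N/p)F$ on $[0,\infty)$. Both $F(y)$ and $F'(y)$ are asymptotic to $C_0y^me^y$, with $C_0>0$. Hence, for $\lambda>0$ and $0\le w\le1$,

$$f\le C(1+\lambda)^me^{-\lambda w},\qquad 0<-\partial_wf\le C\lambda(1+\lambda)^me^{-\lambda w}.\tag{2.2}$$

For $w\le 1/2$ the last bound also holds in reverse, with another constant. Termwise integration gives, for $z,t>0$,

$$\int_0^\infty e^{-z\lambda}\lambda^{r-1}f(t\lambda,w)\,d\lambda=\Gamma(r)(z+t)^m(z+tw)^{-r-m}.\tag{2.3}$$

We identify a rule with its probability $\phi$ of choosing $\Pi_1$, and write $E_0$ for expectation at $\Delta=0$.

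**Lemma 1.** *For every invariant rule,*

$$P_1=1-E_0[\phi f(\kappa\lambda,w_1)],\qquad P_2=E_0[\phi f(\lambda,w_2)].\tag{2.4}$$

*At $\Delta=0$ the pair $(w_1,w_2)$ has a density $j$. For some $w_*\le1/4$, we have $j\asymp(w_1w_2)^{m-1}$ on $(0,w_*]^2$.*

*Proof.* The row space of $Y$ is a maximal invariant. If $x$ comes from $\Pi_i$, the mean of $Y$ is a multiple of $(\mu_1-\mu_2)u_i'$, where $u_1,u_2$ are fixed, linearly independent unit vectors. Moreover $w_i=u_i'Mu_i$, where $M=I-Y'(YY')^{-1}Y$.

The law of the row space is unchanged by orthogonal maps fixing $u_i$, so its density relative to $\Delta=0$ depends only on $w_i$. It is therefore the ratio of the noncentral and central beta densities associated with Hotelling's statistic [1]. The noncentralities are $2\kappa\lambda$ for $i=1$ and $2\lambda$ for $i=2$. This gives (2.4).

At $\Delta=0$, the compression $\Omega$ of $M$ to the span of $u_1,u_2$ has the matrix beta density, proportional to $|\Omega|^{m-3/2}|I-\Omega|^{r-3/2}$. For small $w_1,w_2$ the second factor is $\asymp1$. The first is proportional to $(w_1w_2-y^2)^{m-3/2}$, where $y=u_1'Mu_2$. Integration over $y$ proves the last claim. □

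**Lemma 2.** *An invariant rule that is not the indicator of a set determined by $(w_1,w_2)$ can be strictly improved at every $\Delta>0$ by an invariant rule.*

*Proof.* We use the usual monotone likelihood ratio rearrangement. Choose $\phi^*=1\{w_1\le t(w_2)\}$ with $E_0[\phi^*\mid w_2]=E_0[\phi\mid w_2]$. Then $P_2$ is unchanged, and $P_1$ decreases by

$$E_0\big[(\phi^*-\phi)\{f(\kappa\lambda,w_1)-f(\kappa\lambda,t(w_2))\}\big].$$

The integrand is nonnegative. For $\lambda>0$ it vanishes almost everywhere only if $\phi=\phi^*$. □

For $\gamma>0$, let $L_\gamma$ be the rule that chooses $\Pi_1$ when $w_1\le\gamma w_2$, that is, when

$$n+k_1q_1\le\gamma(n+k_2q_2).$$

It belongs to $\mathcal C$, with constant coefficients and $(1-\alpha)/(1+\alpha)=\gamma\kappa$. The Z–rule is $L_1$.

**Lemma 3.** *A nonconstant rule of $\mathcal C$ that is a function of $(w_1,w_2)$ equals $L_\gamma$ for some $\gamma$.*

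*Proof.* Let $Z=(x-\bar x_1,\ x-\bar x_2)$ and

$$\Xi=\begin{pmatrix}1/k_1&1\\1&1/k_2\end{pmatrix},\qquad K=n\Xi+Z'S^{-1}Z .$$

The matrix $K$ has a positive density on the convex domain $K>n\Xi$. Since $YY'=nS+Z\Xi^{-1}Z'$, (2.1) shows that $w_1,w_2$ are constant multiples of $(K^{-1})_{22},(K^{-1})_{11}$.

Put $y=K_{11}+K_{22}$ and $d=y-2K_{12}=D^2+n/N_1+n/N_2$. Regard the coefficients as functions of $d$. Then (1.1) reads

$$H:=\alpha y+K_{11}-K_{22}-B\le0,\qquad B=2\beta+\frac{n(1+\alpha)}{k_1}-\frac{n(1-\alpha)}{k_2}.\tag{2.5}$$

Increase the off-diagonal entry of $K^{-1}$ at unit speed, which keeps $(w_1,w_2)$ fixed. Along this motion,

$$\dot K_{ii}=-2K_{12}K_{ii},\qquad \dot d=\tfrac12\{d^2-(K_{11}-K_{22})^2\}.$$

We must have $\dot H=0$ wherever $H=0$, since otherwise the decision would change along an open set of trajectories. On $H=0$ this gives

$$2B(y-d)=(\alpha'y-B')\{d^2-(B-\alpha y)^2\}.\tag{2.6}$$

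Let $O$ be the set of values of $d$ taken on $\{H=0\}$. It is open, and it is nonempty because the rule is nonconstant. For $d\in O$, (2.6) holds on an interval of $y$. If $\alpha(d)\ne0$, comparison of degrees gives $\alpha'=B'=B=0$. If $\alpha$ vanishes near $d$, the coefficient of $y$ gives $B=0$. By continuity, $\alpha'=B=0$ throughout $O$.

Take $d_0\in O$. Put $a=\alpha(d_0)$ and $H_a=(1+a)K_{11}-(1-a)K_{22}$. Since $H_a$ has a zero, $|a|<1$. The set $\{H_a=0\}$ is convex and stable under multiplication by scalars greater than one. So its values of $d$ form an unbounded interval $O_a$. The condition $(\alpha,B)=(a,0)$ is both open and closed in $O_a$, and hence holds on all of $O_a$.

Any two such intervals overlap, so $O=O_a$ and $\{H=0\}=\{H_a=0\}$. On each of the two components of the complement, $H$ has constant sign, and it agrees with $H_a$ wherever $d\in O_a$. Thus the rule is $H_a\le0$, which is some $L_\gamma$. □

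## 3 Admissibility for the total risk

Put $\theta=\gamma\kappa$. Interchanging the populations replaces $\gamma,\theta,c$ by their reciprocals. In this section we therefore label the populations so that

$$\gamma<1,\quad\text{or}\quad \gamma=1\text{ and }\theta\le1.\tag{3.1}$$

We say that **condition (A)** holds if $c$ is one of the values in the following table.

| Case | Values of $c$ |
|---|---|
| $\theta<1$ | $1<c\le(\gamma\theta)^{-m}$ |
| $\theta=1,\ \gamma<1$ | $1<c<\gamma^{-m}$; also $c=\gamma^{-m}$ if $N\ge2p-4$ |
| $\theta>1$ | $\gamma^{-m}\theta^{-\min(m,r)}\le c<1$; also $c=\gamma^{-m}\theta^{-r}$ if $N\ge2p$ |
| $\theta=\gamma=1$ | $c=1$ |

### 3.1 The equation for the prior

A prior on $\lambda$ makes $L_\gamma$ a Bayes rule if it annihilates the functions

$$\delta(\lambda,w)=f(\kappa\lambda,\gamma w)-cf(\lambda,w).$$

We turn this requirement into an eigenvalue problem. Let $\xi$ be a compound Poisson variable with Lévy density $m(e^{-\theta y}-e^{-\kappa y})/y$ on $y>0$. Then

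$$\ell(z):=Ee^{-z\xi}=\gamma^m\Big(\frac{z+\kappa}{z+\theta}\Big)^m,\qquad \Pr(\xi=0)=\gamma^m .$$

Define a positive kernel by $T\psi(0)=\psi(0)$ and

$$T\psi(\lambda)=\gamma^{-m}E\big[(1-\xi/\lambda)^{r-1}\psi(\theta(\lambda-\xi));\ \xi<\lambda\big]\qquad(\lambda>0).$$

For a measure $Q$, define $QT$ by $\int\psi\,d(QT)=\int T\psi\,dQ$.

**Lemma 4.** *For $0<w\le1$, the kernel $T$ maps $f(\cdot,w)$ to $f(\kappa\,\cdot,\gamma w)$. The measure $Q=\lambda^{r-1}g(\lambda)d\lambda$ satisfies $QT=cQ$ if*

$$\gamma^{-m}\theta^{-r}E\,g(y/\theta+\xi)=c\,g(y)\qquad(y>0).\tag{3.2}$$

*Proof.* The function $\lambda^{r-1}T\psi(\lambda)$ is $\gamma^{-m}$ times the convolution of $\lambda^{r-1}\psi(\theta\lambda)$ with the law of $\xi$. For $\psi=f(\cdot,w)$, its Laplace transform is $\Gamma(r)(z+\kappa)^m(z+\theta w)^{-r-m}$ by (2.3). This is also the transform of $\lambda^{r-1}f(\kappa\lambda,\gamma w)$. The second claim follows from the substitution $y=\theta(\lambda-\xi)$. □

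Equation (3.2) is an eigenvalue form of the archetypal equation with rescaling. The use of a random geometric series to solve such equations comes from that theory; see Bogachev, Derfel and Molchanov [3].

For $\theta\ne1$, put $\vartheta=\min(\theta,1/\theta)$ and define $s$ and $\nu\ge0$ by

$$c=\gamma^{-m}\theta^{-s},\qquad \vartheta^\nu=\gamma^m.$$

Let $X=\sum_{k\ge0}\vartheta^k\xi_k$, where the $\xi_k$ are independent copies of $\xi$. Then $X$ has all moments and has the law of $\xi+\vartheta X$, with independent summands. Its Laplace transform is $\Phi(z)=\prod_k\ell(\vartheta^kz)$. Since $\ell(z)=1+O(z)$ at zero and $\ell(z)=\gamma^m+O(1/z)$ at infinity,

$$\Phi(z)\asymp(1+z)^{-\nu},\qquad \Pr(X\le y)\le e\,\Phi(1/y)\le Cy^\nu.\tag{3.3}$$

### 3.2 Construction of the priors

**Lemma 5.** *If (A) holds, $L_\gamma$ is I-admissible.*

*Proof.* We first solve (3.2) with $Q$ finite near zero.

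Suppose $\theta<1$. Condition (A) means $-\nu<s\le m$. Take

$$g(y)=E(y+\theta X)^{s-r}.$$

The distributional identity for $X$ gives $Eg(y/\theta+\xi)=\theta^{r-s}g(y)$, which is (3.2). If $s>0$, finiteness near zero is immediate. If $s\le0$, choose $0<\epsilon<\min(r,s+\nu)$. Then $y^{r-1}g(y)\le y^{\epsilon-1}E(\theta X)^{s-\epsilon}$, and the expectation is finite by (3.3).

Suppose $\theta>1$. Condition (A) means either $s=r\le m$, or $\nu<s<r$ and $s\le m$. In the first case take $g=1$. In the second take

$$g(y)=\int_0^\infty e^{-zy}z^{r-s-1}\Phi(z)^{-1}dz.$$

The identity $\Phi(z)=\ell(z)\Phi(z/\theta)$ gives (3.2). By (3.3), $y^{r-1}g(y)\asymp y^{s-\nu-1}$ near zero, which is integrable. In all cases with $\theta\ne1$, the density of $Q$ is $\asymp\lambda^{s-1}$ at infinity.

Suppose $\theta=1$. Take $g(y)=e^{-zy}$ with $z\geq0$ and $\gamma^{-m}\ell(z)=c$. We can take $z>0$ unless $\gamma<1$ and $c=\gamma^{-m}$, in which case $g=1$.

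Now put $h_1(w)=\int f(\kappa\lambda,w)dQ$ and $h_2(w)=\int f(\lambda,w)dQ$. These are finite and strictly decreasing on $(0,1]$. Lemma 4 gives $h_1(\gamma w)=ch_2(w)$. Therefore

$$\Psi_0:=\operatorname{sgn}(\gamma w_2-w_1)\{h_1(w_1)-ch_2(w_2)\}>0\quad\text{a.e.}$$

Let $u=\max(w_1/\gamma,w_2)$. At $\Delta=0$ its density is at most $Cu^{2m-1}$ on $(0,w_*]$. So (2.2) and (2.4) give

$$R(L_\gamma)\le C(1+\lambda)^mE_0e^{-\min(1,\theta)\lambda u}\le C(1+\lambda)^{-m}.$$

Thus $R(L_\gamma)$ is $Q$-integrable if $\theta\ne1$ and $s<m$, or if $\theta=1$ and $z>0$. In these cases, any invariant $\phi$ with $R(\phi)\le R(L_\gamma)$ satisfies

$$0\ge\int\{R(\phi)-R(L_\gamma)\}dQ=E_0\big[|\phi-L_\gamma|\Psi_0\big],$$

so $\phi=L_\gamma$. The two remaining cases are treated in Appendix A. □

### 3.3 Improvement of the other rules

Call $L_\gamma$ *improvable* if some invariant rule has smaller risk at every $\Delta>0$. Put $w_0=w_*/2$ and

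$$G_V(\lambda)=\int_0^{w_0}V(w)\delta(\lambda,w)\,dw.$$

**Lemma 6.** *Let $\eta\ge0$. Suppose that $|V(w)|\le Cw^{2m-1+\eta}$ and $G_V(\lambda)\ge C^{-1}\lambda(1+\lambda)^{-m-2\eta-1}$ for all $\lambda>0$. Then $L_\gamma$ is improvable.*

*Proof.* For small $\epsilon>0$ and $w<w_0$, define $t(w)$ by

$$\int_{\gamma w}^{t(w)}j(y,w)\,dy=\epsilon V(w).$$

Lemma 1 shows that $t(w)$ exists and that $|t(w)-\gamma w|\le C\epsilon w^{1+\eta}$. Put $t(w)=\gamma w$ for $w\ge w_0$. Replacing $L_\gamma$ by $1\{w_1\le t(w_2)\}$ lowers the risk by $\epsilon G_V(\lambda)$ plus a remainder. By (2.2), the remainder is bounded in absolute value by

$$C\epsilon^2\lambda(1+\lambda)^m\int_0^{w_0}w^{2m+2\eta}e^{-\theta\lambda w/2}dw\le C\epsilon^2\lambda(1+\lambda)^{-m-2\eta-1}.$$

Hence a sufficiently small $\epsilon$ works for all $\lambda>0$. □

The next lemma uses a separation argument. Its treatment of the endpoint $\lambda=0$ is in the spirit of the complete class theorem of Marden and Perlman [10].

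**Lemma 7.** *Suppose that $L_\gamma$ is not improvable, and that $\eta\ge0$ satisfies $c\ne\gamma^{-m}\theta^{-m-\eta}$. Then $c>1$ or $\theta>1$. Moreover, there is a nonzero measure $Q$ on $(0,\infty)$ with*

$$QT=cQ,\qquad\int(1+\lambda)^{-m-\eta}dQ<\infty.\tag{3.4}$$

*Proof.* Let $\omega=(1+\lambda)^{-m-\eta}$ if $c\ne1$, and $\omega=\lambda(1+\lambda)^{-m-\eta-1}$ if $c=1$. Consider $V=w^{2m-1+\eta}v(w)$ with $v\in C[0,w_0]$. Then $G_V/\omega$ extends continuously to $[0,\infty]$. The substitution $w=y/\lambda$ and dominated convergence show that its value at infinity is

$$C_0\Gamma(2m+\eta)\,v(0)\,(\gamma^{-m}\theta^{-m-\eta}-c).$$

By Lemma 6, this linear space of functions contains no strictly positive function. The Hahn–Banach theorem gives a probability measure $\zeta$ on $[0,\infty]$ that annihilates it. Taking $v=1$ shows that $\zeta$ is not concentrated at infinity. Taking $v$ with compact support in $(0,w_0)$ gives

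$$\int_{[0,\infty)}\frac{\delta(\lambda,w)}{\omega(\lambda)}\,\zeta(d\lambda)=0\tag{3.5}$$

for $0<w<w_0$, with the integrand extended by continuity at $\lambda=0$. Since $|f(\lambda,w)|\le f(\lambda,1-|1-w|)$, the integral is analytic in the disc $|w-1|<1$. So (3.5) holds on $(0,1]$.

Suppose that $\theta\le1$ and $c\le1$. The hypothesis excludes $\gamma=\theta=c=1$. Since $F(y)>e^y$ for $y>0$,

$$\delta(\lambda,1)\ge e^{-\theta\lambda}-ce^{-\lambda}\ge0,$$

and at least one inequality is strict for $\lambda>0$. At $\lambda=0$, the ratio $\delta(\lambda,1)/\omega$ equals $1-c>0$ if $c<1$. It equals $1-\theta+(m/r)\kappa(1-\gamma)>0$ if $c=1$. This contradicts (3.5), so $c>1$ or $\theta>1$.

Let $f^+,T^+$ denote $f,T$ with $r+1$ in place of $r$ and the same $m$. We have $\partial_wf=-(N/p)\lambda f^+$. Put $Q^+=(\lambda/\omega)\zeta$ on $[0,\infty)$. Differentiating (3.5) and using Lemma 4, we see that $\theta Q^+T^+$ and $cQ^+$ have the same integrals against all $f^+(\cdot,w)$. Expand in powers of $1-w$. After multiplication by $e^{-\lambda}$, the two measures have the same moments, and the second has a finite exponential moment. Hence

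$$\theta Q^+T^+=cQ^+.\tag{3.6}$$

Let $Q=\zeta/\omega$ on $(0,\infty)$. The identity $T(\lambda\psi)=\theta\lambda T^+\psi$ turns (3.6) into $QT=cQ$.

If $c\ne1$, the integrability in (3.4) is immediate. Equation (3.5) at $w=1$ then reduces to $(1-c)\zeta\{0\}=0$. Hence $Q\ne0$.

If $c=1$, then $\theta>1$. Comparing the atoms at zero in (3.6) gives $\zeta\{0\}=0$, so again $Q\ne0$. It remains to prove $Q(0,1]<\infty$. Equation (3.5) at $w=1$ says that $\int(T\psi-\psi)dQ=0$ for $\psi=e^{-\lambda}$. The same holds for $\psi=1_{(0,\epsilon]}$, because the difference of these two functions is $Q$-integrable.

The Lévy density of $\xi$ is $O(e^{-\theta y})$, so the continuous part of its law has density $O(e^{-y})$. Separating the event $\xi=0$ in $T1_{(0,\epsilon]}$, we obtain

$$Q(\epsilon/\theta,\epsilon]\le C\int\min(\lambda,\epsilon)e^{-\lambda}dQ\qquad(0<\epsilon\le1).$$

The right side is bounded in $\epsilon$. Summing over $\epsilon=\theta^{-k}$ gives $\int_0^1\lambda^{1/2}dQ<\infty$. The right side is therefore $O(\epsilon^{1/2})$, and a second summation gives $Q(0,1]<\infty$. □

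**Lemma 8.** *If $L_\gamma$ is not improvable, then (A) holds.*

*Proof.* The case $\theta>1$ is treated in Appendix B.

Let $\theta\le1$ and $c\ne(\gamma\theta)^{-m}$. Lemma 7 with $\eta=0$ gives $c>1$ and a measure $Q$. Take $\psi=(t+\lambda)^{-m}$ with $t>0$. For $\xi<\lambda$ we have

$$t+\lambda\le\theta^{-1}\{t+\theta(\lambda-\xi)\}(1+\xi/t).$$

Hence $T\psi\le(\gamma\theta)^{-m}E(1+\xi/t)^m\,\psi$. Integrating against $Q$ and letting $t\to\infty$ gives $c\le(\gamma\theta)^{-m}$. Thus (A) holds.

Now let $\theta\le1$ and $c=(\gamma\theta)^{-m}$. Then (A) holds unless $\theta=1$, $\gamma<1$ and $N<2p-4$. In that case $c=\kappa^m$, $\kappa>1$ and $k:=r-m-1>1$. Take

$$V(w)=-w^{2m}(w_0-w)^{k-1}.$$

By (2.3) and the beta integral, the Laplace transform of $\lambda^{r-1}G_V(\lambda)$ is a positive multiple of

$$\frac{\kappa^m(z+1)^m-(z+\kappa)^m}{z^k(z+w_0)^{2m+1}}=\frac{m}{z^{k-1}(z+w_0)^{m+2}}\int_1^\kappa y^{m-1}\Big(\frac{z+\kappa/y}{z+w_0}\Big)^{m-1}dy.$$

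Since $\kappa/y>w_0$, the last power is the Laplace transform of a unit mass at zero plus a nonnegative measure. Consequently

$$\lambda^{r-1}G_V(\lambda)\ge C^{-1}\int_0^\lambda(\lambda-y)^{k-2}y^{m+1}e^{-w_0y}dy\asymp\lambda^{r-1}(1+\lambda)^{-m-2}.$$

Lemma 6 with $\eta=1$ shows that $L_\gamma$ is improvable, a contradiction. □

**Theorem 9.** *Let $2\le p\le N-2$ and $c>0$. A nonconstant rule of $\mathcal C$ is I-admissible if and only if it is a rule $L_\gamma$ that satisfies (A), with the populations labelled as in (3.1). For every other nonconstant rule of $\mathcal C$, some invariant rule has strictly smaller total risk at every $\Delta>0$.*

*Proof.* Lemmas 2 and 3 give an improvement of every nonconstant rule that is not an $L_\gamma$. Lemmas 5 and 8 settle the rules $L_\gamma$. By continuity of the risk, an improvement for all $\Delta>0$ is no worse at $\Delta=0$. □

**Remark 1.** The inadmissibility statements hold among all rules, since an improvement is shown to exist. The admissibility statements concern invariant competitors only.

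## 4 Particular rules

**Theorem 10.** *Let $2\le p\le N-2$ and $N_1\ne N_2$.*

(i) *Let $c=1$. If $N\ge2p$, then (1.2) is the only I-admissible rule of $\mathcal C$. If $N<2p$, every rule of $\mathcal C$ is inadmissible.*

(ii) *Label the populations so that $N_1>N_2$. The Z–rule is I-admissible if and only if*

$$1<c\le(k_1/k_2)^{(N-p)/2}.$$

*For $c\le1$ it is improved at every $\Delta>0$ by the rule that chooses $\Pi_1$ when*

$$w_1\le w_2\quad\text{or}\quad w_2-\kappa w_1>(1-\kappa)(1-p/N).\tag{4.1}$$

*Proof.* (i) For $c=1$ and $\kappa\ne1$, condition (A) requires $\gamma^m\theta^r=1$ and $N\ge2p$. The equality means $\gamma=\kappa^{-p/N}$, which is (1.2). Conversely, with the labels chosen so that $\kappa>1$, this value has $\gamma<1<\theta$. A constant rule has the same risk as $\phi=1/2$, which is inadmissible by Lemma 2.

(ii) The first claim is (A) with $\gamma=1$ and $\theta=\kappa<1$. For the second, put $t_i=1-w_i$. The bound $0<F'/F\le N/p$ gives

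$$\log\frac{f(\kappa\lambda,w_1)}{f(\lambda,w_2)}\ge\lambda\Big\{1-\kappa-\frac Np\max(t_2-\kappa t_1,0)\Big\}.$$

For $\lambda>0$, the right side is positive under the second inequality of (4.1). By (2.4), changing the decision to $\Pi_1$ there lowers the risk. The decision changes with positive probability, since it changes on an open set adjacent to $\Omega=wI$ for each $1-p/N<w<1$. □

**Remark 2.** For $(N_1,N_2)=(10,20)$ and $p=10$, one of the designs in [12], the Z–rule is I-admissible exactly for $(21/22)^{10}\le c<1$, that is, for $c$ between about $0.628$ and $1$.

For $N_1=N_2$ and $c\ne1$, the maximum likelihood rule with threshold $c$ is $L_\gamma$ with $\gamma=c^{-2/(N+1)}$. By (A), it is I-admissible exactly when $N\ge2p+1$.

**Remark 3.** Put $r_i=n/N_i$, and let $r_1,r_2,\beta$ stay bounded. For constant coefficients, the equation $B=0$ in (2.5) gives

$$\alpha=\frac{r_2-r_1-2\beta}{2n}+O(n^{-2}).$$

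The optimal weight (3.12) of [12] is thus the leading term of the exact condition that the rule be an $L_\gamma$.

The Oo–rule recommended in [12] has $\beta=-\log c$ and $\alpha=a_o/n$, where $a_o=(r_2-r_1)/2+\log c$. Suppose $|a_o|<n$, so that the rule is nonconstant. For this rule $B=a_o(r_1+r_2)/n$, so it is an $L_\gamma$ only if $a_o=0$. If $a_o=0$ and $N_1<N_2$, then $\theta=1$ and

$$\log c=(r_1-r_2)/2>m\log\kappa=\log\gamma^{-m},$$

so (A) fails. The case $N_1>N_2$ is symmetric. Hence, for $|a_o|<n$, the Oo–rule is I-admissible only when $N_1=N_2$ and $c=1$. This statement does not measure the size of the possible improvement.

## A The boundary cases

We complete the proof of Lemma 5. The argument is Blyth's limiting method [2], in the two-step form used by James and Stein [6]. There are two cases:

- (a) $\theta\ne1$ and $s=m$.
- (b) $\theta=1$, $c=\kappa^m$, $g=1$ and $r\le m+2$. Here we put $s=r$.

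In both cases, $Q$ is finite near zero and has density $\asymp\lambda^{s-1}$ at infinity.

For $0<z\le1/2$, define $h_{i,z}$ and $\Psi_z$ from the finite measure $e^{-z\lambda}Q$. Let $\phi$ be invariant with $R(\phi)\le R(L_\gamma)$, and put $\chi=|\phi-L_\gamma|$. Then

$$E_0[\chi\Psi_z]\le0,\qquad \Psi_z\to\Psi_0>0\ \text{ a.e. as }z\to0.\tag{A.1}$$

Let $u=\max(w_1/\gamma,w_2)$ and $d=|w_2-w_1/\gamma|$. Put $e_z=z$ in case (a) and $e_z=z(z+u)$ in case (b). For $u\le w_*$,

$$|h_{1,z}(\gamma u)-ch_{2,z}(u)|\le Ce_z(z+u)^{-m-s-1}.\tag{A.2}$$

In case (b) this follows from (2.3). In case (a) the left side equals both $|\int e^{-z\lambda}\delta\,dQ|$ and $|\int(1-e^{-z\lambda})\delta\,dQ|$, with $\delta=\delta(\lambda,u)$. By (2.2) these are at most $Cz^{-2m}$ and $Czu^{-2m-1}$ respectively, which gives (A.2).

The reverse bound in (2.2) gives $-h_{i,z}'(w)\ge C^{-1}(z+w)^{-m-s-1}$ for $w\le w_*$. If $w_1<\gamma w_2$, compare $h_{1,z}(w_1)$ with $h_{1,z}(\gamma u)$. Otherwise compare $h_{2,z}(w_2)$ with $h_{2,z}(u)$. Together with (A.2), this yields

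$$\Psi_z\ge(C^{-1}d-Ce_z)(z+u)^{-m-s-1}\qquad(u\le w_*).\tag{A.3}$$

This also holds at $z=0$, with $e_0=0$. On $u\le w_*$, the negative part of $\Psi_z$ is therefore at most $CU_z$, where

$$U_z=e_z(z+u)^{-m-s-1}\,1\{u\le w_*,\ d\le C^2e_z\}.$$

On $u>w_*$, the negative part is bounded by $h_1(\gamma w_*)+ch_2(w_*)$ and tends to zero, so its expectation there tends to zero.

The density of $(u,d)$ is at most $Cu^{2m-2}$ for $u\le w_*$. Hence, for every $\epsilon>0$,

$$E_0[U_z;\ d\le\epsilon e_z]\le C\epsilon\int_0^{w_*}e_z^2(z+u)^{m-s-3}du\le C\epsilon z^2\int_0^\infty(z+u)^{-3}du\le C\epsilon.\tag{A.4}$$

In case (b), the second inequality uses $r\le m+2$. In particular, $E_0U_z$ is bounded. Fatou's lemma and (A.1) give $E_0[\chi\Psi_0]<\infty$. By (A.3), $\chi d\,u^{-m-s-1}$ is then integrable on $u\le w_*$.

On $d>\epsilon e_z$, the function $\chi U_z$ is dominated by $\epsilon^{-1}$ times this integrable function, and it tends to zero. With (A.4), this gives $\limsup_{z\to0}E_0[\chi U_z]\le C\epsilon$ for every $\epsilon>0$. So the expectation of the negative part of $\chi\Psi_z$ tends to zero. A second application of Fatou's lemma to (A.1) gives $E_0[\chi\Psi_0]=0$. Hence $\phi=L_\gamma$. □

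## B Necessity when $\theta>1$

Here $\gamma<1$, $\nu>0$ and $c=\theta^{\nu-s}$. Apply Lemma 7 with $\eta=1$ if $s=m$, and with $\eta=0$ otherwise. We show that $s\le\min(m,r)$, and that $s<r$ implies $c<1$. These statements give (A).

The variable $X$ is infinitely divisible, with no drift and with Lévy density $J(y)/y$, where

$$J(y)=m\sum_{k\ge0}\big(e^{-\theta^{k+1}y}-e^{-\kappa\theta^ky}\big).$$

On $(0,\infty)$, the function $J$ is continuous, positive and at most $Ce^{-y}$. By (3.3), $X$ has no atom at zero and gives positive probability to every interval $(0,y)$. Differentiating $\log\Phi$ shows that $X$ has the density

$$\rho(y)=y^{-1}E[J(y-X);\ X<y],$$

which is continuous and positive. Also $Ee^X<\infty$, because $\theta>1$. Hence

$$\rho(y)\le Cy^{\nu-1}\quad(y>0),\qquad\rho(y)\le Ce^{-y}\quad(y\ge1).\tag{B.1}$$

For Borel sets $A\subset(0,\infty)$, put

$$\psi_A(\lambda)=\lambda^{1-r}\Pr(\lambda-X\in A),\qquad Q^*(A)=\int\psi_A\,dQ.$$

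Since $\xi+X/\theta$ has the law of $X$, we have $T\psi_{\theta A}=\gamma^{-m}\theta^{1-r}\psi_A$. The equation $QT=cQ$ then gives $Q^*(\theta A)=\theta^{1-r+s}Q^*(A)$. Thus, for some $M_0\in[0,\infty]$,

$$Q^*(\theta^k,\theta^{k+1}]=M_0\,\theta^{k(1-r+s)}\qquad(k\in\mathbb Z).\tag{B.2}$$

First, the density of $Q^*$ is $\int_{\lambda>y}\lambda^{1-r}\rho(\lambda-y)dQ$. It is bounded away from zero for small $y$, because $Q\ne0$ and $\rho$ is positive and continuous. So $M_0>0$.

Second, if $\lambda-X>1$, then $\lambda/(1+X)\le\lambda-X\le\lambda$. As $X$ has all moments, (3.4) gives

$$\int_1^\infty y^{r-1-m-\eta}dQ^*\le C\int_1^\infty\lambda^{-m-\eta}dQ<\infty.$$

By (B.2), $M_0<\infty$ and $s<m+\eta$. With our choice of $\eta$, this means $s\le m$. Letting $k\to-\infty$ in (B.2) and using the lower bound on the density gives $s\le r$.

Finally, suppose that $s<r$ and $c\ge1$, so that $\nu\ge s$. By (B.2), $\int_0^1y^{r-s-1}dQ^*=\infty$. On the other hand, this integral equals

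$$\int\lambda^{1-r}\int_0^{\min(1,\lambda)}y^{r-s-1}\rho(\lambda-y)\,dy\,dQ.$$

By (B.1), it is at most

$$C\int_{(0,2]}\lambda^{\nu-s}dQ+C\int_{(2,\infty)}e^{-\lambda}dQ,$$

which is finite by (3.4). This contradiction completes the proof of Lemma 8. □

Standard facts on infinitely divisible laws on the half-line, used for $\xi$ and $X$, can be found in [9].
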